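# A Non-Normality Threshold for Gradient and Momentum Nash Seeking in Games with Real Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

In a quadratic game, a diagonalizable pseudo-gradient matrix with positive eigenvalues makes gradient play and Nesterov's dynamics converge, whatever the eigenvectors. We study nonquadratic games that satisfy this criterion at every point: the Jacobian has eigenvalues in $[\mu,L]$ and an eigenvector matrix of condition number at most $1+\delta$. Let $\kappa=L/\mu$ be large. For momentum dynamics with constant damping $\gamma$, the largest $\delta$ that guarantees global convergence for every number of players is of order
$$\min\{\gamma/\sqrt L,\ 1/\sqrt{\log\kappa}\},$$
up to a factor $\log\log\kappa$ in the second term. Gradient play is the case $\gamma=\infty$. Convergence follows from a structural theorem: when $\delta\sqrt{\log\kappa}$ is small, the pseudo-gradient is a gradient up to a relative error of that order, even if it is not monotone. Failure is shown by explicit games. These include, for every $\delta>0$, a Markus–Yamabe counterexample whose Jacobians have real spectrum and eigenvector condition number at most $1+\delta$.

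## 1 Introduction

The spectrum of the pseudo-gradient's Jacobian is the standard tool for predicting whether learning in a game converges. Paek [13] used it to analyze Nesterov's differential equation [16] in quadratic games. An eigenvalue outside $[0,\infty)$ causes exponential growth, while a diagonalizable matrix with spectrum in $[0,\infty)$ gives convergence. Paek raises two further questions: what happens in nonquadratic games, and can other damping profiles enlarge the class of stable games?

We address the global form of these questions. Suppose that the Jacobian at *every* action profile has eigenvalues in $[\mu,L]$ and an eigenvector matrix of condition number at most $1+\delta$. At $\delta=0$ this is a strongly convex potential game. Let $\delta_\star$ be the supremum of the values of $\delta$ for which $\ddot x+\gamma\dot x+F(x)=0$ converges globally in all such games. We prove that, for all large $\kappa$ and all $\gamma$,
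$$
c\min\Big\{\frac{\gamma}{\sqrt L},\frac1{\sqrt{\log\kappa}}\Big\}\le\delta_\star\le K\min\Big\{\frac{\gamma}{\sqrt L},\frac{\log\log\kappa}{\sqrt{\log\kappa}}\Big\},\tag{1}
$$
with absolute constants $c,K>0$. Thus damping buys tolerance to non-normality at a linear rate, up to a ceiling that no constant damping can pass.

For gradient play this is a quantitative Markus–Yamabe problem [10]. Pointwise stability of the Jacobian does not imply global stability: Bernat and Llibre [2] found a periodic orbit in dimension four, and Cima et al. [5] found unbounded orbits in dimension three. The classical positive results [8, 15] require monotonicity in a suitable metric. In our class Euclidean monotonicity is automatic only for $\delta=O(\kappa^{-1/2})$. We extend convergence to $\delta$ of order $(\log\kappa)^{-1/2}$, and obtain counterexamples with eigenvectors arbitrarily close to orthogonal.

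Other work on games uses different hypotheses. The spectral guarantees of Azizian et al. [1] are local, and the accelerated method of Lee, Ryu and Yun [9] assumes strong monotonicity. Candogan, Ozdaglar and Parrilo [4] assume that a finite game is additively close to a potential game, whereas we derive a multiplicative approximation from the spectrum. Ochoa, Abdelgalil and Poveda [12] show that non-conservative terms can destabilize Nesterov's equation.

Section 2 defines the class of games. Section 3 constructs the approximate potential and proves convergence. Section 4 builds the counterexamples, Section 5 assembles the main theorem, and Section 6 discusses its scope.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ for the operator and Frobenius norms. The symbol $\|\cdot\|_2$ denotes an $L^2$ norm in time. The letter $K$ and the notation $O(\cdot)$ stand for absolute constants that may change from line to line. We identify $\mathbb R^2$ with $\mathbb C$. Throughout, $\kappa=L/\mu\ge3$ and $\ell=\log\kappa$.

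### 2.2 Games with Real Spectrum

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R$ and pays $f_i(x)$. The pseudo-gradient is $F=(\partial_if_i)_{i=1}^N$. Every smooth vector field is a pseudo-gradient, as one sees by integrating $F_i$ in $x_i$. If $\partial_iF_i>0$ for all $i$, then each cost is strictly convex in its own action, and the zeros of $F$ are exactly the Nash equilibria.

**Definition 1.** *The class $\mathcal F(\mu,L,\delta)$ consists of the $C^1$ maps $F:\mathbb R^N\to\mathbb R^N$, for all $N$, such that at every $x$*
$$DF(x)=S\Lambda S^{-1},\qquad\|S\|\,\|S^{-1}\|\le1+\delta,$$
*where $S$ is real and $\Lambda$ is diagonal with entries in $[\mu,L]$. Both may depend on $x$.*

Hadamard's theorem states that a $C^1$ self-map of $\mathbb R^N$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism. Hence $F$ has exactly one zero $x^\star$.

### 2.3 The Seeking Dynamics

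For $0<\gamma<\infty$ we consider
$$\ddot x+\gamma\dot x+F(x)=0.\tag{2}$$
By convention, $\gamma=\infty$ means gradient play, $\dot x=-F(x)$. Solutions exist for all time because $F$ is Lipschitz. The dynamics *converge globally* if $(x,\dot x)\to(x^\star,0)$ from every initial state. The threshold $\delta_\star(\mu,L,\gamma)$ is the supremum of the $\delta$ for which this holds throughout $\mathcal F(\mu,L,\delta)$.

### 2.4 Resolvents

We borrow the resolvent and the Yosida approximation from monotone operator theory [3]. For $s\ge0$ put
$$R_s=(I+sF)^{-1},\qquad Y_s=F\circ R_s,\qquad L_s=\min\{L,1/s\}.$$

**Lemma 1.** *Let $F\in\mathcal F(\mu,L,\delta)$ with $\delta\le1/20$.*

*(i) Every $J=DF(x)$ satisfies*
$$\langle Ja,a\rangle\ge-2\delta|Ja||a|,\qquad|\langle Ja,b\rangle-\langle a,Jb\rangle|\le2\delta\big(|Ja||b|+|a||Jb|\big).\tag{3}$$

*(ii) The maps $F^{-1}$ and $R_s$ have Lipschitz constants at most $2/\mu$ and $2/(1+s\mu)$. Moreover, $Y_s\in\mathcal F(\mu_s,\kappa\mu_s,\delta)$ with $\mu_s=\mu/(1+s\mu)$, and*
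$$\|DY_s\|\le2L_s,\qquad|Y_s|\le2|F|,\qquad\partial_sY_s=-DY_s\,Y_s.$$

*(iii) $\langle Y_s,F\rangle\ge|Y_s|^2-6\delta|Y_s||F|$.*

*Proof.* (i) Polar decomposition of $S$ gives $J=PHP^{-1}$, with $H$ symmetric positive definite and $I\preceq P\preceq(1+\delta)I$. For $Q=P^{-2}$, the matrix $QJ$ is symmetric positive definite and $\|I-Q\|\le2\delta$. Writing $J=QJ+(I-Q)J$ gives (3).

(ii) For any function $\varphi$ on $[\mu,L]$ we have $\|\varphi(J)\|\le2\sup|\varphi|$. This and Hadamard's theorem give the Lipschitz bounds. Differentiating $R_sx+sF(R_sx)=x$ gives $DY_s=J(I+sJ)^{-1}$, with $J=DF(R_sx)$, and the formula for $\partial_sY_s$. Finally, $sY_s(x)=R_s(x+sF(x))-R_sx$, which bounds $|Y_s|$.

(iii) By (3), $|a+rJa|^2\ge(1-4\delta^2)|a|^2$ for all $r\ge0$. So every $R_r$ is $(1-4\delta^2)^{-1/2}$-Lipschitz. The increments between any two points therefore obey $|\Delta x+r\Delta F|^2\ge(1-4\delta^2)|\Delta x|^2$. Minimizing over $r$ yields
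$$\langle\Delta F,\Delta x\rangle\ge-2\delta|\Delta F||\Delta x|.$$
Apply this to $x$ and $R_sx$, for which $\Delta x=sY_s$ and $\Delta F=F-Y_s$, and use $|F-Y_s|\le3|F|$. The case $s=0$ is immediate. □

## 3 Potential-Based Stability Analysis

Potential games are characterized by vanishing circulation around closed paths [11]. We show that the circulation in our class is small relative to the size of $F$ along the path.

### 3.1 The Circulation Inequality

**Proposition 1.** *There is an absolute constant $K_0$ with the following property. If $F\in\mathcal F(\mu,L,\delta)$ and $\delta\sqrt\ell\le1/20$, then every closed rectifiable curve satisfies*
$$\Big|\oint F\cdot dx\Big|\le K_0\,\delta\sqrt\ell\oint|F|\,|dx|.\tag{4}$$

*Proof.* First let $x(t)$ be smooth and periodic. Take $L^2$ norms over one period, and put $\mathcal E=\|\dot x\|_2^2+\|F(x)\|_2^2$. Let $u(t,s)$ be the bounded harmonic extension of $x$ to $s>0$. It multiplies the Fourier mode of frequency $\omega$ by $e^{-|\omega|s}$, so at each height $s$,
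$$\|\partial_tu\|_2,\ \|\partial_su\|_2\le\|\dot x\|_2,\qquad\|u-x\|_2\le s\|\dot x\|_2.$$

We span the curve by the surface $X(t,s)=R_s(u(t,s))$. Put $W=F(X)$, so that $X+sW=u$. With $J=DF(X)$ and $\nabla=(\partial_t,\partial_s)$,
$$\partial_tX=(I+sJ)^{-1}\partial_tu,\qquad\partial_sX=(I+sJ)^{-1}(\partial_su-W),\qquad\nabla W=J\nabla X.$$
Lemma 1 gives $|W|=|Y_s(u)|\le2|F(x)|+2|u-x|/s$. Consequently, at each height,
$$\|W\|_2\le K\sqrt{\mathcal E},\qquad\|\nabla X\|_2\le\frac{K\sqrt{\mathcal E}}{1+s\mu},\qquad\|\nabla W\|_2\le KL_s\sqrt{\mathcal E}.\tag{5}$$
In particular, $\mathcal I=\iint|\nabla W||\nabla X|\,dt\,ds$ is finite, and $\int W\cdot\partial_tX\,dt\to0$ as $s\to\infty$. Stokes' formula and (3) give
$$\Big|\oint F\cdot dx\Big|=\Big|\iint(\partial_sW\cdot\partial_tX-\partial_tW\cdot\partial_sX)\,dt\,ds\Big|\le2\delta\mathcal I.\tag{6}$$

The bounds (5) alone give $\mathcal I\le K\ell\mathcal E$. To gain a square root, differentiate $X+sW=u$ and pair the result with $\nabla W$:
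$$s|\nabla W|^2=\nabla W:\nabla u-\tfrac12\partial_s|W|^2-\nabla W:\nabla X.$$
Integrate over one period and over $0<s<s_1$. Since $u$ is harmonic, the first term on the right contributes only the boundary values of $\int W\cdot\partial_su\,dt$. These are $O(\mathcal E)$, as is the contribution of the second term. The third term is at most $2\delta|\nabla W||\nabla X|$ by (3). Letting $s_1\to\infty$,
$$\iint s|\nabla W|^2\,dt\,ds\le K\mathcal E+2\delta\mathcal I.$$

By (5), the heights $s<1/L$ and $s>1/\mu$ contribute $O(\mathcal E)$ to $\mathcal I$. Over the remaining heights, $\iint s^{-1}|\nabla X|^2\le K\ell\mathcal E$. The Cauchy–Schwarz inequality now gives
$$\mathcal I\le K\mathcal E+K\sqrt{\ell\mathcal E}\,\sqrt{\mathcal E+\delta\mathcal I}.$$
Thus $\mathcal I\le K(\sqrt\ell+\delta\ell)\mathcal E\le K\sqrt\ell\,\mathcal E$, and (6) bounds the circulation by $K\delta\sqrt\ell\,\mathcal E$.

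This bound extends to Lipschitz $x(t)$ by mollification. Given a rectifiable curve, traverse it at speed $|F|+\rho$ with $\rho>0$. As $\rho\downarrow0$ we have $\mathcal E\to2\oint|F||dx|$, which proves (4). □

From now on let $\varepsilon=K_0\delta\sqrt\ell$, and take $K_0\ge10$. The next step adapts Rockafellar's construction of a potential from cyclic inequalities [14].

**Lemma 2 (Approximate potential).** *If $F\in\mathcal F(\mu,L,\delta)$ and $\varepsilon\le1/2$, there is a locally Lipschitz function $V$ with $V(x^\star)=0$ such that, along every rectifiable path from $x$ to $x'$,*
$$\Big|V(x')-V(x)-\int F\cdot dx\Big|\le\varepsilon\int|F|\,|dx|.\tag{7}$$
*In particular, $|\nabla V-F|\le\varepsilon|F|$ almost everywhere.*

*Proof.* Define $V(x)$ as the infimum of $\int(F\cdot dx+\varepsilon|F||dx|)$ over paths from $x^\star$ to $x$. By (4), closed paths have nonnegative cost. Hence $V(x^\star)=0$, and closing each path by a fixed return path shows that $V$ is finite. Appending the given path proves one side of (7), and appending its reversal proves the other. □

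### 3.2 Gradient Play

**Lemma 3.** *Fix $F\in\mathcal F(\mu,L,\delta)$ and $\gamma\in(0,\infty]$. Suppose that, on trajectories converging to the equilibrium, $\int_0^\infty(|\dot x|^2+|F(x)|^2)\,dt$ is bounded by a continuous function of the initial state, defined on the whole state space. Then the dynamics converge globally.*

*Proof.* The linearization at the equilibrium is exponentially stable, since $DF(x^\star)$ has positive eigenvalues. So the basin of attraction is open and nonempty.

By continuous dependence on finite time intervals, the integral is also finite for initial states in the closure of the basin. Such a trajectory has $\dot x\to0$ and $F(x)\to0$ along a sequence of times. Since $F^{-1}$ is continuous, the trajectory enters the basin. The basin is therefore also closed, so it is the whole space. □

**Proposition 2.** *If $F\in\mathcal F(\mu,L,\delta)$ and $\varepsilon\le1/2$, then gradient play converges globally, and*
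$$|F(x(t))|\le4\sqrt\kappa\,e^{-\mu t/8}\,|F(x(0))|.\tag{8}$$

*Proof.* By (7), $\dot V\le-\frac12|F|^2$ for almost every $t$. On convergent trajectories this gives $\int_0^\infty|F|^2\le2V(x(0))$, so Lemma 3 applies.

Since $|F(x(t))|\ge e^{-2Lt}|F(x(0))|$, the same inequality gives $V\ge|F|^2/(8L)$ everywhere. Applying (7) to the path $r\mapsto F^{-1}(rF(x))$, $0\le r\le1$, gives $V\le2|F|^2/\mu$. Hence $\dot V\le-\mu V/4$, and (8) follows. □

### 3.3 Momentum

**Proposition 3.** *There is an absolute $c>0$ such that (2) converges globally for every $F\in\mathcal F(\mu,L,\delta)$ whenever $\delta\le c\min\{\gamma/\sqrt L,\ell^{-1/2}\}$.*

*Proof.* We apply Lemma 2 only to the slow part of $F$. Put $s_0=\gamma^{-2}$, and let $U$ be the potential that Lemma 2 assigns to $Y_{s_0}$. Define
$$\widetilde V=U+\tfrac12\int_0^{s_0}|Y_s|^2\,ds.$$
The second term has gradient $\int_0^{s_0}DY_s^\top Y_s\,ds$, whereas $F-Y_{s_0}=\int_0^{s_0}DY_s\,Y_s\,ds$. Applying (3) to $DY_s$ gives $\|DY_s-DY_s^\top\|\le8\delta L_s$.

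Consider a convergent trajectory with initial state $(x_0,v_0)$, and write $v=\dot x$. It converges exponentially, so the $L^2(0,\infty)$ norms below are finite. Integrating the derivative of $\widetilde V+\frac12|v|^2$ yields
$$\gamma\|v\|_2^2\le\widetilde V(x_0)+\tfrac12|v_0|^2+\|v\|_2\Big(\varepsilon\|Y_{s_0}\|_2+8\delta\int_0^{s_0}L_s\|Y_s\|_2\,ds\Big).\tag{9}$$

Next integrate the identity
$$\tfrac d{dt}\langle Y_s,v\rangle=\langle DY_s\,v,v\rangle-\gamma\langle Y_s,v\rangle-\langle Y_s,F\rangle.$$
With $b^2=2|F(x_0)||v_0|$, Lemma 1 gives
$$\|Y_s\|_2^2\le2L_s\|v\|_2^2+\big(\gamma\|v\|_2+6\delta\|F\|_2\big)\|Y_s\|_2+b^2.$$
Therefore $\|Y_s\|_2\le(\sqrt{2L_s}+\gamma)\|v\|_2+6\delta\|F\|_2+b$. At $s=0$ this reads
$$\|F\|_2\le2(\sqrt{2L}+\gamma)\|v\|_2+2b.\tag{10}$$
Substituting (10) and using $\delta\sqrt L\le\gamma$, we obtain
$$\|Y_s\|_2\le K(\sqrt{L_s}+\gamma)\|v\|_2+Kb.$$

Now $\sqrt{L_{s_0}}\le\gamma$. For $s\le s_0$ we have $\sqrt{L_s}+\gamma\le2s^{-1/2}$, and $\int_0^\infty L_ss^{-1/2}ds=4\sqrt L$. So (9) becomes
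$$\gamma\|v\|_2^2\le\widetilde V(x_0)+\tfrac12|v_0|^2+K(\varepsilon\gamma+\delta\sqrt L)\|v\|_2^2+K(1+Ls_0)\,b\,\|v\|_2.$$
For small $c$, the coefficient of $\|v\|_2^2$ on the right is at most $\gamma/2$. Then $\|v\|_2$, and by (10) also $\|F\|_2$, is bounded by a continuous function of $(x_0,v_0)$. Lemma 3 completes the proof. □

## 4 Games in Which Seeking Fails

### 4.1 Weak Damping: A Two-Player Game

The first example hides a rotation behind a single corrugation, a device familiar from convex integration [7].

**Proposition 4.** *Let $0<\delta\le1/4$. There is a smooth two-player game in $\mathcal F(\mu,L,\delta)$, with costs strictly convex in their own actions, for which (2) has exponentially growing solutions whenever $\gamma\le\delta\sqrt L/60$. Nesterov's equation $\ddot x+\frac3t\dot x+F(x)=0$ also has exponentially growing solutions in this game.*

*Proof.* Put $\theta=\delta/5$ and
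$$F(x)=\frac L2x+\frac L{16}\begin{pmatrix}\sin x_1-\theta x_2\\ \theta x_1+\theta\sin2x_1\end{pmatrix}.$$
With $\alpha=\cos x_1$, we have $DF=\frac L2I+\frac L{16}J$, where
$$J=\begin{pmatrix}\alpha&-\theta\\-\theta+4\theta\alpha^2&0\end{pmatrix}.\qquad\text{Let}\quad Q=\begin{pmatrix}1&-4\theta\alpha\\-4\theta\alpha&1\end{pmatrix}.$$
The product $QJ$ is symmetric, so $Q^{1/2}JQ^{-1/2}$ is symmetric. The condition number of $Q^{1/2}$ is at most $\sqrt{(1+4\theta)/(1-4\theta)}\le1+\delta$. Since $\|J\|\le2$, the eigenvalues and diagonal entries of $DF$ lie in $[3L/8,5L/8]\subset[\mu,L]$.

In complex notation, $F(z)-\lambda z$ is bounded for $\lambda=L(\frac12+\frac{i\theta}{16})$. Our assumption on $\gamma$ gives $(\operatorname{Im}\lambda)^2>\gamma^2\operatorname{Re}\lambda$. Hence $r^2+\gamma r+\lambda$ has a root $r_+$ with positive real part. If $r_-$ is the other root, then $w=\dot z-r_-z$ satisfies $\dot w=r_+w+{}$a bounded term. So $w$ grows exponentially when $|w(0)|$ is large.

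For Nesterov's equation, the linear equation $\ddot w+\frac3t\dot w+\lambda w=0$ has a Hankel-function solution that decays exponentially together with its derivative [13]. The derivative of $t^3(w\dot z-\dot wz)$ is $t^3w$ times a bounded function. Its integral is therefore bounded independently of the initial state. If this quantity is initially large, it stays away from zero, and $|z|+|\dot z|$ grows exponentially. □

### 4.2 Eigenvectors of Graded Matrices

**Lemma 4.** *Let $\Lambda=H_0\oplus\dots\oplus H_n$, where the $H_j$ are symmetric positive definite $2\times2$ matrices with $\|H_j\|\|H_{j+1}^{-1}\|\le1/10$. Let*
$$J=(I+G)\Lambda(I+E),\qquad\|E\|_{\mathrm F},\|G\|_{\mathrm F}\le\zeta.$$
*Fix $c_0>0$, and suppose that each $j$ satisfies one of the following conditions:*

*(a) the eigenvalues of $H_j$ differ by at least $c_0\|H_j\|$;*

*(b) the $j$-th coordinate plane is invariant under $J$, which acts on it as $H_j$.*

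*If $\zeta$ is small enough, then $J$ has real eigenvalues in $[\lambda_{\min}(\Lambda)/2,\,2\|\Lambda\|]$ and a real eigenvector matrix of condition number $1+O(\zeta)$. The constants depend only on $c_0$.*

*Proof.* Conjugation by $I+G$ turns $J$ into $\Lambda(I+E')$, where $I+E'=(I+E)(I+G)$ and $\|E'\|_{\mathrm F}\le3\zeta$.

Fix $j$. We seek a block column $Z$ with $Z_j=I$ and $\Lambda(I+E')Z=ZB$. The $j$-th block row says that $B=H_j(I+(E'Z)_j)$. The other rows say that
$$Z_i=H_i^{-1}Z_iB-(E'Z)_i\quad(i>j),\qquad Z_i=H_i\big(Z_i+(E'Z)_i\big)B^{-1}\quad(i<j).$$
Let $\zeta_j$ be the Frobenius norm of the $j$-th block column of $E'$. On the ball $\|(Z_i)_{i\ne j}\|_{\mathrm F}\le4\zeta_j$ we have
$$\|E'Z\|_{\mathrm F}\le2\zeta_j,\qquad\|B\|\le2\|H_j\|,\qquad\|B^{-1}\|\le2\|H_j^{-1}\|.$$
The right-hand sides of the equations for $Z_i$ thus have total Frobenius norm at most $\frac45\zeta_j+2\zeta_j\le4\zeta_j$. Brouwer's theorem gives a solution.

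Assemble these columns, use $\sum\zeta_j^2\le9\zeta^2$, and undo the conjugation. We get a matrix $S$ with
$$\|S-I\|=O(\zeta),\qquad S^{-1}JS=\bigoplus_jB_j,\qquad B_j=H_j(I+O(\zeta)).$$

In case (a), $B_j$ is a perturbation of $H_j$ that is small compared with its eigenvalue gap. It has real eigenvalues and an eigenvector matrix within $O(\zeta)$ of an orthogonal one. Its larger eigenvalue and its determinant are $1+O(\zeta)$ times those of $H_j$, so the same holds for its smaller eigenvalue.

In case (b), note that the spectrum of $B_i$ lies in the annulus $\lambda_{\min}(H_i)/2\le|z|\le2\|H_i\|$, and that these annuli are disjoint. The $j$-th block column of $S$ must therefore span the $j$-th coordinate plane. Thus $B_j=S_{jj}^{-1}H_jS_{jj}$ with $S_{jj}=I+O(\zeta)$. Diagonalizing each block finishes the proof. □

### 4.3 Strong Damping: A Periodic Orbit

**Proposition 5.** *For every sufficiently small $\delta>0$ there is a number $L_\delta$, with*
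$$\log L_\delta\le K\delta^{-2}\log^2(1/\delta),$$
*such that the following holds. For each $m\in[0,1/L_\delta]$ there is a smooth $F\in\mathcal F(\frac12,L_\delta,\delta)$ for which*
$$m\ddot x+\dot x+F(x)=0\tag{11}$$
*has a nonconstant periodic solution. The game has $N\le K\delta^{-2}\log(1/\delta)$ players, and each cost is strictly convex in its own action.*

The construction is a chain of planar pursuers, each circling much more frequently than the previous one. Each chases a target driven by the earlier pursuers, and increases the total speed slightly. A target moves only when all earlier pursuers are close to their intended positions. There their effect on the eigenvectors is negligible, so only one link of the chain tilts the eigenvectors at any point. Once the total speed is of order $1/\delta$, feedback with Lipschitz constant $O(\delta)$ suffices to drive the slowest plane around a circle.

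*Proof.* We work with a small parameter $\theta$ and obtain condition number $1+O(\theta)$. At the end, $\theta$ is taken to be a small constant multiple of $\delta$.

**Step 1: Parameters.** Put $\nu_j=(1+\theta^2)^{j/2}$, and let $n$ be the least even integer with $\nu_n\ge1/\theta$. Then $n=O(\theta^{-2}\log(1/\theta))$ and $\nu_n\le2/\theta$. For $1\le j\le n$ set $a_j=\theta\nu_{j-1}$. Thus
$$\theta\le a_j\le2,\qquad\nu_j^2=1+a_1^2+\dots+a_j^2.$$
With $\eta=1/\lceil\theta^{-3}\rceil$, define
$$\omega_j=\eta^{-6j},\qquad r_j=\eta^3/\omega_j,\qquad\lambda_j=\eta\omega_j,\qquad d_j=\eta a_j/\omega_j,\qquad w_j=\eta^2d_j.$$
The first two are also used for $j=0$. The $\omega_j$ are integers. Assume $0\le m\le\eta/\omega_n$. Points are written $x=(x_0,\dots,x_n)\in\mathbb C^{n+1}$.

**Step 2: The orbit.** Let $y_0(t)=e^{it}$ and $H_0=\operatorname{diag}(1,2)$. The two real components $\phi_0,\phi_1$ of
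$$\phi=m\ddot y_0+\dot y_0+H_0y_0$$
are trigonometric polynomials of degree one, bounded by $3$. Write $[j]=j\bmod2$. For $j\ge1$ put
$$A_j=2+\phi_{[j]}/3\in[1,3],\qquad p_j(t)=-a_jA_j(t)e^{i\omega_jt}.$$
Let $y_j$ be the $2\pi$-periodic solution of $m\ddot y_j+\dot y_j=-p_j$ with mean zero, and put $q_j=\lambda_jy_j-p_j$. Solving for the three Fourier modes gives
$$y_j=O(a_j/\omega_j),\qquad\dot y_j=a_j(A_j+O(\eta))e^{i\omega_jt},\qquad q_j=a_j(A_j+O(\eta))e^{i\omega_jt}.$$
The terms $O(\eta)$ are trigonometric polynomials of degree one with coefficients $O(\eta)$. In particular, $|q_j|$ has derivative $O(a_j)$. The unit vector $u_j=q_j/|q_j|$ equals $e^{i\omega_jt}+O(\eta)$ and has derivative $O(\omega_j)$.

The target $\hat h_j=y_j+d_ju_j$ runs just ahead of $y_j$. It satisfies
$$\hat h_j=O(a_j/\omega_j),\qquad\hat h_j'=a_jA_je^{i\omega_jt}+O(\eta a_j).\tag{12}$$

**Step 3: Recovering time from position.** The closed curve $\Gamma_j=(y_0,\dots,y_j)$ satisfies $\nu_j/2\le|\dot\Gamma_j|\le8/\theta$ and $|\ddot\Gamma_j|=O(\omega_j)$. Let $T_j$ be the set of $x$ for which $x_{\le j}=(x_0,\dots,x_j)$ is at distance less than $r_j$ from $\Gamma_j$. These tubes are nested: $T_j\subset T_{j-1}$.

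Suppose $|x_{\le j}-\Gamma_j(t)|<r_j$. The component $y_0=e^{it}$ shows that every nearest point has parameter within $\pi r_j$ of $t$. On that interval, the second derivative of $\frac12|x_{\le j}-\Gamma_j|^2$ is
$$|\dot\Gamma_j|^2+O(r_j\omega_j/\theta)\ge\tfrac12|\dot\Gamma_j|^2.$$
So the nearest parameter $\tau_j(x_{\le j})\in\mathbb R/2\pi\mathbb Z$ is unique. By the implicit function theorem it is smooth on $T_j$, with $|\nabla\tau_j|\le4/\nu_j$.

Let $\chi_j(x_{\le j})\in[0,1]$ be a smooth cutoff of the distance to $\Gamma_j$. We take it equal to $1$ up to distance $r_j/2$ and to $0$ beyond $3r_j/4$, with $|\nabla\chi_j|=O(1/r_j)$. Define
$$h_j=\chi_{j-1}\,\hat h_j(\tau_{j-1}),$$
extended by zero. This is a smooth function of $x_{<j}$, and it vanishes near every point outside $T_{j-1}$. By (12),
$$\|Dh_j\|=O\Big(\frac{a_j}{\nu_{j-1}}+\frac{a_j}{\omega_jr_{j-1}}\Big)=O(\theta),\qquad\lambda_j|h_j|=O(\eta a_j).\tag{13}$$

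**Step 4: The field.** Let $g(z)=z/\sqrt{1+|z|^2}$. Choose a smooth $b_j:\mathbb C\to[a_j/2,4a_j]$ with
$$|\nabla b_j|=O(a_j),\qquad b_j(e^{it})=\sqrt{1+\eta^4}\,|q_j(t)|.$$
Radial interpolation to the constant $2a_j$ provides one. For $j\ge1$ set
$$F_j(x)=b_j(x_0)\,g\Big(\frac{x_j-h_j}{w_j}\Big)+\lambda_jx_j.$$

Next choose a smooth $\beta$, supported in $(1/2,4)$, with $\beta(r)=3(r-2)$ on $[1,3]$. Let $e_0,e_1$ be the coordinate vectors of $\mathbb R^2$, and put $c_j=a_j^2/\sum_{[i]=[j]}a_i^2$. Define
$$\psi(p)=\sum_{j=1}^nc_j\,\beta(|p_j|/a_j)\,e_{[j]},\qquad F_0(x)=H_0x_0-\psi(F_1(x),\dots,F_n(x)).$$
Each parity class carries at least a third of $\sum a_i^2\ge\theta^{-2}-1$. Therefore
$$\|D\psi\|_{\mathrm F}^2\le K\sum_jc_j^2/a_j^2=O(\theta^2).\tag{14}$$

At $x=\Gamma_n(t)$ we have $x_j-h_j=-d_ju_j$, so $F_j=-q_j+\lambda_jy_j=p_j(t)$. Also $\psi(p(t))=\phi(t)$, so $F_0=-m\ddot y_0-\dot y_0$. Hence $\Gamma_n$ is a periodic solution of (11).

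**Step 5: Factorization of the Jacobian.** Fix an arbitrary $x$. For $j\ge1$ write
$$H_j=\partial F_j/\partial x_j=\lambda_jI+M_j,\qquad\rho=|x_j-h_j|.$$
The matrix $M_j$ is symmetric. Its eigenvalues along and across $x_j-h_j$ are, respectively,
$$\frac{b_jw_j^2}{(w_j^2+\rho^2)^{3/2}}\qquad\text{and}\qquad\frac{b_j}{(w_j^2+\rho^2)^{1/2}}.\tag{15}$$
So the spectrum of $H_j$ lies in $[\eta\omega_j,5\eta^{-3}\omega_j]$, and $\Lambda=H_0\oplus\dots\oplus H_n$ has the separation required by Lemma 4.

The chain rule gives $DF=(I+G)\Lambda(I+E)$. The only nonzero block row of $G$ is row $0$, which is $(0,-D\psi)$. Thus $\|G\|_{\mathrm F}=O(\theta)$ by (14). Row $0$ of $E$ vanishes, and its other block rows are
$$E_j=-H_j^{-1}M_j\,Dh_j+H_j^{-1}g\,\nabla b_j^\top.$$
The second term is $O(\eta)$ everywhere. For the first term, let $k$ be the least index with $x\notin T_k$, taking $k=n+1$ if there is none.

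- If $j>k$, then $h_j$ vanishes near $x$, and the first term is zero.
- If $j=k$, the first term is $O(\theta)$ by (13), since $\|H_j^{-1}M_j\|\le1$.
- If $j<k$, the first term is $O(\eta)$, as we now show.

Choose $t$ with $|x_{\le j}-\Gamma_j(t)|<r_j$. Then $\chi_{j-1}=1$ near $x$ and $\tau_{j-1}=t+O(r_j)$. Since $r_j/d_j\le\eta$,
$$x_j-h_j=-d_j\big(e^{i\omega_jt}+O(\eta)\big).\tag{16}$$
By (15), $H_j^{-1}M_j$ has eigenvalue $O(\eta^2)$ in this direction. By (12), $\hat h_j'(\tau_{j-1})$ lies within $O(\eta a_j)$ of the same line. As $Dh_j=\hat h_j'(\tau_{j-1})\nabla\tau_{j-1}^\top$, the claim follows.

Altogether, $\|E\|_{\mathrm F}=O(\theta+\eta\sqrt n)=O(\theta)$.

**Step 6: The alternatives in Lemma 4.** The block $H_0$ satisfies (a). For $j\ge1$, abbreviate $|g|=\rho/\sqrt{w_j^2+\rho^2}$ and put $P=b_j|g|+\lambda_j\rho$. By (13), $P=|F_j|+O(\eta a_j)$. When $\rho>0$, formula (15) shows that the eigenvalue gap of $H_j$, divided by $\|H_j\|$, equals $b_j|g|^3/P$.

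Suppose $|F_j|/a_j\in[1/2,4]$, so that $P/a_j\in[1/3,5]$. If $|g|\le1/20$, then $\rho\le w_j$ and $P\le a_j/5+O(\eta a_j)$, which is impossible. Hence $|g|>1/20$, and (a) holds with an absolute constant $c_0$. This covers every $j<k$, because (16) gives $|F_j|/a_j=A_j(t)+O(\eta)$ there.

Otherwise $j\ge k$, and $\beta$ vanishes near $|F_j|/a_j$. Every $h_i$ with $i>j$ also vanishes near $x$. So $F_j$ is the only component of $F$ that depends on $x_j$ near $x$, and (b) holds.

Lemma 4 now gives $F\in\mathcal F(\frac12,10\eta^{-3}\omega_n,O(\theta))$.

**Step 7: Convex costs.** Append one coordinate, so that $N=2n+3$. Let the field act on it as multiplication by $L'=2N\sup\|DF\|$. Rotate coordinates so that the new axis becomes $(1,\dots,1)/\sqrt N$. Every diagonal entry of the new Jacobian is at least $L'/N-\sup\|DF\|>0$. The periodic orbit and the eigenvector bound are preserved.

We may take $L_\delta=40N\eta^{-3}\omega_n$. Then $1/L_\delta\le\eta/\omega_n$, and $\log L_\delta=O(n\log(1/\eta))=O(\theta^{-2}\log^2(1/\theta))$. □

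## 5 Main Results

**Theorem 1 (Threshold for global Nash seeking).** *There are absolute constants $c,K,\kappa_0>0$ such that the following statements hold for $\kappa\ge\kappa_0$ and $\gamma\in(0,\infty]$.*

*(a) **Approximate potential.** If $\delta\le c/\sqrt{\log\kappa}$, every $F\in\mathcal F(\mu,L,\delta)$ admits a locally Lipschitz $V$ with*
$$|\nabla V-F|\le K\delta\sqrt{\log\kappa}\,|F|\quad\text{almost everywhere},$$
*and gradient play satisfies the exponential bound (8).*

*(b) **Convergence.** If $\delta\le c\min\{\gamma/\sqrt L,\,1/\sqrt{\log\kappa}\}$, the dynamics (2) converge globally for every $F\in\mathcal F(\mu,L,\delta)$.*

*(c) **Failure.** If $\delta\ge K\min\{\gamma/\sqrt L,\,\log\log\kappa/\sqrt{\log\kappa}\}$, some smooth game in $\mathcal F(\mu,L,\delta)$ has a nonconstant periodic solution or an exponentially growing solution of (2). Each of its costs is strictly convex in its own action.*

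*In particular, $\delta_\star(\mu,L,\gamma)$ satisfies (1).*

*Proof.* Parts (a) and (b) are Lemma 2 and Propositions 2 and 3.

For (c), put $\delta_1=K_1\log\log\kappa/\sqrt{\log\kappa}$. Choose $K_1$ and then $\kappa_0$ large enough that Proposition 5 applies to $\delta_1\le1/4$, with $L_{\delta_1}\le\sqrt\kappa$. The classes increase with $\delta$, so it suffices to treat $\delta=\min\{60\gamma/\sqrt L,\delta_1\}$.

If $60\gamma/\sqrt L\le\delta_1$, use Proposition 4. Otherwise put $m=2\mu/\gamma^2$, with $m=0$ for gradient play. For large $\kappa$,
$$m\le\frac{7200}{\delta_1^2\kappa}\le\frac1{L_{\delta_1}}.$$
Let $F$ and $\Gamma$ be the field and periodic orbit of Proposition 5. Then $2\mu F\in\mathcal F(\mu,L,\delta_1)$, and $\Gamma(2\mu t/\gamma)$ solves (2) for this field. For gradient play, the solution is $\Gamma(2\mu t)$. □

**Corollary 1.1 (Nearly normal Markus–Yamabe counterexamples).** *Fix $C\ge1$. Gradient play converges globally in $\mathcal F(\mu,L,C-1)$ for all $\mu$ and $L$ if and only if $C=1$.*

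*Proof.* Use Proposition 2 for $C=1$, and Proposition 5 with $m=0$ for $C>1$. □

### 5.1 Remarks on Monotonicity

The usual global argument shows that the distance to the equilibrium decreases, by monotonicity of $F$. That argument covers little of the range in Theorem 1. The matrix
$$\begin{pmatrix}\mu&0\\ \delta L&L\end{pmatrix}$$
has eigenvector condition number $1+O(\delta)$, but its symmetric part is indefinite once $\delta>2\kappa^{-1/2}$. In a quadratic game one change of coordinates repairs this. In a nonquadratic game the eigenvectors vary from point to point, and a common change of coordinates need not exist. Proposition 1 replaces it by an estimate on closed paths.

That estimate is itself nearly optimal. On the periodic orbit with $m=0$ we have $\oint F\cdot dx=-\oint|F||dx|$. So the factor $\sqrt{\log\kappa}$ in (4) cannot be replaced by $o(\sqrt{\log\kappa}/\log\log\kappa)$.

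## 6 Discussion and Conclusion

A positive real spectrum at every point guarantees global equilibrium seeking only together with a bound on the eigenvectors. Theorem 1 determines that bound for every constant damping, up to a factor $\log\log\kappa$.

**The role of damping.** For $\gamma\le\sqrt{L/\log\kappa}$, the two sides of (1) agree up to constants, and $\delta_\star$ is of order $\gamma/\sqrt L$. The accelerated tuning $\gamma=2\sqrt\mu$ has threshold of order $\kappa^{-1/2}$. Nesterov's vanishing damping $3/t$ has threshold zero, by Proposition 4.

**Comparison with quadratic games.** For quadratic games, eigenvector conditioning affects the transient but not convergence [13]. For nonquadratic games it decides whether convergence is guaranteed. The tolerance of gradient play shrinks only logarithmically with $\kappa$, but it does tend to zero.

**Implications for algorithm design.** Inequality (7) holds along arbitrary paths, so $V$ also applies to discrete updates. For example, let $\varepsilon\le1/2$ and $x^+=x-F(x)/(16L)$. Along this step $F$ changes by at most $|F(x)|/8$, and (7) gives
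$$V(x^+)\le V(x)-\frac{|F(x)|^2}{64L}\le\Big(1-\frac1{128\kappa}\Big)V(x).$$

**Extensions.** We have not closed the factor $\log\log\kappa$, and we do not claim that the periodic orbit is attracting. The number of players in Proposition 5 grows as $\delta\to0$. For two players with scalar actions, gradient play converges for every $\delta$ by the planar Markus–Yamabe theorem [6]. The threshold for a fixed larger number of players is left open.
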